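# The k-Adaptive ℓ-Most-Vital-Arcs Problem on Arbitrary Graphs under Source Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *k-adaptive ℓ-most-vital-arcs problem* ($\mathrm{AVA}_{k,\ell}$), an interdictor prepares $k$ policies of at most $\ell$ arcs each, learns which cost scenario has occurred, and applies one policy to lengthen an evader's shortest $s$-$t$ path. Wrabetz, Lamperski and Prokopyev solved the case $\ell=1$ on extension-parallel graphs greedily and asked for guarantees on more general graphs. We give guarantees on *all* directed graphs, assuming that only the arcs leaving $s$ have uncertain costs. This covers an evader of unknown origin.

For fixed $\ell$ and $\varepsilon>0$, a greedy algorithm finds, in expected polynomial time, $O(k)$ policies whose value is at least $1-\varepsilon$ times that of the best $k$. The same value can be reached with $k$ policies in expected time $2^{O(k\log k)}$ times a polynomial. Our bounds on the hidden constants are at most doubly exponential in $\ell^2/\varepsilon$. For $\ell=1$, we solve the problem exactly in polynomial time. The main tool is an approximate analogue, for length-bounded cuts, of the theorem on important separators.

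Under standard complexity assumptions, the loss of $\varepsilon$ is unavoidable for $\ell\ge2$, and polynomial-time algorithms need extra policies for $\ell\ge3$. For $\ell\ge2$, neither approximation guarantee survives if the arcs entering $t$ are also uncertain.

**Keywords.** Shortest path interdiction, k-adaptability, approximation algorithms, important separators, length-bounded cuts.

## 1 Introduction

The *ℓ-most-vital-arcs problem* ($\mathrm{MVA}_\ell$) asks for $\ell$ arcs whose removal makes the shortest $s$-$t$ path in a directed graph as long as possible [6]. It is a basic model of network interdiction [22]. Wrabetz, Lamperski and Prokopyev [23] recently introduced a version in which the interdictor is unsure of the evader's costs and keeps a few contingency plans ready.

Formally, let $G=(N,A)$ be a directed graph with $s,t\in N$, in which no arc enters $s$ or leaves $t$. There are $m$ scenarios, or *evaders*, with costs $c^{(1)},\dots,c^{(m)}\in\mathbb Q^A_{\ge0}$. A *policy* is a set $F$ of at most $\ell$ arcs, and $Z_i(F)$ is the $s$-$t$ distance in $G\setminus F$ under $c^{(i)}$. As in [23], we assume that no policy disconnects $s$ from $t$. The problem is

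$$
\mathrm{OPT}_k:=\max_{|\mathcal S|\le k}\operatorname{val}(\mathcal S),\qquad \operatorname{val}(\mathcal S):=\min_{i\in[m]}\max_{F\in\mathcal S}Z_i(F), \tag{$\mathrm{AVA}_{k,\ell}$}
$$

where $\mathcal S$ ranges over nonempty collections of policies. We assume $k\le m$ and write $n$ for the input size.

The problem is NP-hard on extension-parallel graphs, and on series-parallel graphs with $\ell=1$ [23]. If the graph is extension-parallel and $\ell=1$, then a greedy algorithm is exact [23]. That algorithm repeatedly adds a policy for the worst-served evader, much as Gonzalez's algorithm [12] adds centers. The authors of [23] ask whether it has approximation guarantees on more general graph classes.

For fixed $\ell$, two general methods are available. Enumeration takes time $n^{O(k\ell)}$, and greedy set covering attains $\mathrm{OPT}_k$ with $(1+\ln m)k$ policies. With unrestricted scenarios there is little room for improvement, even on series-parallel graphs. In the set-covering reduction of [23], a collection has positive value only if it encodes a cover. By [10], attaining any positive fraction of $\mathrm{OPT}_k$ in polynomial time therefore requires $\Omega(k\log m)$ policies in the worst case, unless P = NP.

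We allow every graph and instead restrict the location of the uncertainty.

**Definition 1.1.** An arc is *uncertain* if its cost is not the same in all scenarios. An instance is *source-uncertain* if every uncertain arc leaves $s$.

In such an instance the evaders share a network and a target, but their costs of reaching the entry points differ arbitrarily. A special case is an evader whose origin is unknown, a familiar form of uncertainty in smuggling interdiction [20]. Reversing all arcs gives the case of a known origin and an unknown target.

The class also captures extension-parallel graphs with arbitrary scenarios. Such a graph is a parallel composition of pieces, each having an arc that lies on all of its paths, and it suffices to remove arcs of this kind. Each piece can thus be replaced by a two-arc path whose first arc carries the piece's shortest-path length.

Our results are as follows. Throughout, $\varepsilon\in(0,1)$, and $f(\ell,\varepsilon)$ denotes a function of the form $2^{2^{O(\ell^2/\varepsilon)}}$.

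- In Section 4.1, we give a greedy algorithm for source-uncertain instances on arbitrary graphs. It returns at most $f(\ell,\varepsilon)\,k$ policies of value at least $(1-\varepsilon)\mathrm{OPT}_k$, in expected time $f(\ell,\varepsilon)\,n^{O(\ell)}$. It selects evaders as in [23], but adds a bounded list of policies for each.
- In Section 4.2, we reach the same value on these instances with at most $k$ policies, in expected time $(kf(\ell,\varepsilon))^{O(k\ell/\varepsilon)}n^{O(\ell)}$.
- In Section 4.3, we solve source-uncertain instances with $\ell=1$ exactly in polynomial time. This contains the tractable case of [23].
- In Section 4.4, we consider instances in which $\tau$ nodes, including $s$ and $t$, meet all uncertain arcs. We attain $(1-\varepsilon)\mathrm{OPT}_k$ with $2^{O(\tau\ell/\varepsilon)}k\log(2k)$ policies.
- In Section 2, we prove hardness results that explain the form of these guarantees. The loss of $\varepsilon$ is needed for $\ell\ge2$, extra policies are needed in polynomial time for $\ell\ge3$, and for $\ell\ge2$ the first two results do not extend to uncertainty at both terminals.

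No policy that we output exceeds the budget $\ell$.

**Relation to important separators.** The first two algorithms rest on a structural result, Theorem 3.1, which concerns $\mathrm{MVA}_\ell$ itself. There can be $|A|^{\Omega(\ell)}$ policies that raise a distance to a given threshold. We show that all of them are approximately dominated by a list of policies whose size depends only on $\ell$ and $\varepsilon$.

When all lengths are zero, such a list is given by the important separators of Marx [19], of which there are at most $4^\ell$ [8]. That bound is proved by uncrossing with a minimum cut, an operation that does not carry over directly to length-bounded cuts. We start instead from a distance version of the anti-isolation lemma of Pilipczuk and Wahlström [21], whose reachability version was sharpened in [17]. Section 4.4 is related to [4], which bounds the VC-dimension of reachability under failures. We know of no published version of Theorem 3.1 with lengths.

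The rest of the paper proceeds from lower bounds (Section 2) to the structural theorem (Section 3) and the algorithms (Section 4). Section 5 lists open questions.

## 2 Computational complexity under localized uncertainty

We use two conventions. A *protected arc* $(u,v)$ stands for $\ell+1$ internally disjoint two-arc paths from $u$ to $v$, each of the stated cost. Any uncertain cost is placed on the arc incident to $s$ or $t$. Removing arcs of these paths changes no distance between the original nodes.

Also, a construction for budget $\ell_0$ extends to any $\ell>\ell_0$ by adding $\ell-\ell_0$ disjoint $s$-$t$ paths of cost zero. A policy that gives some evader a positive value must spend one arc on each. We therefore treat only the smallest budget in each statement.

### 2.1 Uncertainty at the source

**Theorem 2.1.** *The following hold for source-uncertain instances on acyclic graphs.*

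(i) *For fixed $\ell\ge2$, computing $\mathrm{OPT}_k$ is W[2]-hard with parameter $k$. Unless P = NP, no polynomial-time algorithm attains value $\mathrm{OPT}_k$ with $(1-\eta)k\ln m$ policies, for any fixed $\eta>0$.*

(ii) *For fixed $\ell\ge3$, deciding whether $\mathrm{OPT}_k>0$ is NP-hard.*

*Proof.* (i) Take a set-covering instance $S_1,\dots,S_p\subseteq[m]$, and let $\alpha:=2p+1$. Create a path
$$x_0,\dots,x_p=y_0,\ y_1,\dots,y_p=t$$
with zero-cost arcs $a_j=(x_{j-1},x_j)$ and $b_j=(y_{j-1},y_j)$. Add a protected *entrance* $(s,x_0)$ of cost zero. For each $j\in[p]$, add three protected arcs:

- an *entrance* $(s,x_j)$, which costs evader $i$ the amount $2j$ if $i\in S_j$, and $2j-1$ otherwise;
- a *bypass* $(y_{j-1},y_j)$ of cost $\alpha-2j$;
- a *link* $(x_j,y_j)$ of cost $\alpha-1$.

We claim that $Z_i(F)\ge\alpha$ if and only if $F=\{a_j,b_j\}$ for some $j$ with $i\in S_j$.

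Suppose that $Z_i(F)\ge\alpha$. The route through $x_0,\dots,x_p$ and the last link costs $\alpha-1$, so $F$ contains some $a_j$. The route entering at $x_p$ and using $b_1,\dots,b_p$ costs at most $2p$, so $F$ contains some $b_q$. If $q<j$, the route entering at $x_0$ and using the link at $x_{j-1}$ costs $\alpha-1$. Hence $q\ge j$. Entering at $x_j$ and bypassing $b_q$ costs less than $\alpha$ unless $q=j$ and $i\in S_j$.

Conversely, let $F=\{a_j,b_j\}$ with $i\in S_j$. A route entering at $x_j$ or later pays at least $2j$, and it must then use a link or the bypass of $b_j$. A route entering earlier must use both a link and that bypass. Either way it costs at least $\alpha$.

Thus collections of value at least $\alpha$ correspond to set covers. The statement follows from the W[2]-hardness of set covering and from [10].

(ii) It is NP-complete to decide whether the edges of a graph $(V,E)$ can be partitioned into triangles [16]. We may assume that $|V|\ge4$ and that $3$ divides $|E|$. Create a path $s,v,t$ for each $v\in V$ and an evader for each edge. The arc $(s,v)$ costs $0$ if $v$ is an endpoint of the evader's edge, and $1$ otherwise. Arcs entering $t$ cost $0$.

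A policy gives an evader a positive value exactly when it hits the paths of both endpoints. Hence $|E|/3$ policies of three arcs achieve a positive value exactly when the partition exists. □

### 2.2 Uncertainty at both terminals

**Theorem 2.2.** *The following hold for instances in which every uncertain arc leaves $s$ or enters $t$.*

(i) *For fixed $\ell\ge2$, deciding whether $\mathrm{OPT}_k>0$ is W[1]-hard with parameter $k$.*

(ii) *For fixed $\ell\ge1$ and constants $C,R\ge1$, no randomized polynomial-time algorithm attains value $\mathrm{OPT}_k/R$ with $Ck$ policies, unless NP ⊆ BPP.*

*Proof.* (i) Covering given points by $k$ axis-parallel unit squares is W[1]-hard [18]. Equivalently, so is piercing given unit squares by $k$ points. We may restrict the coordinates of the piercing points to those of left sides and bottom sides of squares.

Create two disjoint zero-cost paths whose arcs represent, in order, these horizontal and vertical coordinates. Join $s$ to every node of the paths, and every such node to $t$, by protected arcs. A square determines a subpath of each path. Its evader pays $0$ to enter at the first node or leave at the last node of either subpath, and pays $1$ for every other protected arc. A policy gives this evader a positive value exactly when it contains one arc of each subpath, that is, when it represents a point of the square.

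(ii) Fix an integer $d>2C+2$. Approximating the minimum vertex cover of a $d$-uniform hypergraph $(V,E)$ within $2C$ is NP-hard [9]. We first remove short cycles by a random lift, a standard device used, for example, in [13]. Put
$$\alpha:=\lceil Rd\rceil,\qquad g:=\alpha+d,\qquad \lambda:=16d2^d,\qquad B:=10g(\lambda d^2|E|)^g .$$
Replace each vertex by a cloud of $B$ copies. Replace each hyperedge by $\lambda B$ copies, each choosing an independent uniform vertex from each of its $d$ clouds.

A cycle of length $r\ge2$ is a cyclic alternating sequence of $r$ distinct vertices and $r$ distinct hyperedges in which consecutive members are incident. The expected number of such cycles is at most $(\lambda B|E|)^rd^{2r}B^{-r}$. With probability at least $0.9$, there are therefore at most $B$ cycles of length at most $g$. Delete one hyperedge from each.

Fix an original hyperedge and a subset of at least half of each of its clouds. The expected number of its copies inside these subsets is at least $16dB$. By Chernoff's bound, the number exceeds $8dB$ except with probability $e^{-2dB}$. There are at most $|E|2^{dB}$ choices in total. So, with probability at least $0.8$, every choice contains a copy that survives the deletions. In this event, for every vertex cover of the resulting hypergraph, the clouds that are at least half covered form a vertex cover of $(V,E)$.

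Now represent each lifted vertex $v$ by a zero-cost arc $(v^-,v^+)$. For each surviving hyperedge, listed as $v_1,\dots,v_d$, add protected links $(v_j^+,v_{j+1}^-)$ of cost $1$, and create an evader. Add all protected arcs $(s,v^-)$ and $(v^+,t)$. They cost this evader $\alpha$, except that $(s,v_1^-)$ and $(v_d^+,t)$ cost $0$.

The evader's own route costs $d-1$, and every other route costs at least $\alpha$. Otherwise, two different paths of links with the same ends would lie in at most $g$ hyperedges. This is impossible, because those hyperedges contain no cycle and so their links form a forest. Thus a policy gives the evader value at least $\alpha$ if it removes the arc of one of $v_1,\dots,v_d$, and value $d-1<\alpha/R$ otherwise.

Let $\kappa$ be the vertex cover number of $(V,E)$; we try all its possible values. For $k=\kappa B$, we have $\mathrm{OPT}_k\ge\alpha$. The assumed algorithm yields a cover of the lifted hypergraph of size at most $C\kappa B$, and hence a cover of $(V,E)$ of size at most $2C\kappa$. □

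## 3 Important policies for length-bounded cuts

In this section, $H$ is any directed graph with nonnegative arc lengths $c_a$ and a target $t$. Some arcs are designated *removable*, and a policy is a set of at most $\ell$ removable arcs. We write $d_F(u,v)$ for the distance in $H\setminus F$, which may be infinite, and $a^-$ for the tail of an arc $a$. The distance threshold is scaled to $1$.

**Definition 3.1.** A policy $F$ *blocks* a node $o$ if $d_F(o,t)\ge1$. A policy $L$ *$\varepsilon$-dominates $F$ from $o$* if
$$d_F(o,w)+d_L(w,t)\ge1-\varepsilon\qquad\text{for every node } w .$$

Thus an evader who faces $F$ up to a node of its choice, and $L$ afterwards, still pays at least $1-\varepsilon$. Informally, $L$ does the work of $F$ at least as close to the target.

**Theorem 3.1.** *For every node $o$, there is a list $\mathcal L(o)$ of at most $2^{2^{O(\ell^2/\varepsilon)}}$ policies such that every policy blocking $o$ is $\varepsilon$-dominated from $o$ by a member of $\mathcal L(o)$. For rational data of size $n$, such a list can be computed in expected time $2^{2^{O(\ell^2/\varepsilon)}}n^{O(\ell)}$.*

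We need three lemmas. The first bounds the number of policies that can each favor a different destination. Let $h(\delta):=e^{2\ell/\delta}$.

**Lemma 3.1.** *Let $\delta\in(0,1]$. Suppose that nodes $o,w_1,\dots,w_q$ and policies $F_1,\dots,F_q$ satisfy*
$$d_{F_j}(o,w_j)\le1\quad\text{and}\quad d_{F_i}(o,w_j)\ge d_{F_j}(o,w_j)+\delta\qquad\text{for all } i\ne j.$$
*Then $q\le h(\delta)$. The same holds for distances from the nodes $w_j$ to $o$.*

*Proof.* Assume $q\ge2$. Let $P_j$ be a shortest $o$-$w_j$ path in $H\setminus F_j$. For $i\ne j$, the path $P_j$ contains an arc of $F_i$. Let $e(i,j)$ be the last such arc, and let $T(i,j)\in[0,1]$ be the length of $P_j$ up to the head of this arc.

For fixed $i$, partition the indices $j\ne i$ into classes according to the pair $\big(e(i,j),\lfloor T(i,j)/\delta\rfloor\big)$. Let $C(i,j)$ be the class containing $j$. There are at most $\ell(\lfloor1/\delta\rfloor+1)$ classes, so
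$$\sum_{j\ne i}\frac1{|C(i,j)|}\le\frac{2\ell}{\delta}\qquad\text{for each } i. \tag{1}$$

Take $j'\in C(i,j)\setminus\{j\}$. Follow $P_{j'}$ through the arc $e(i,j)$, and then follow $P_j$ to $w_j$. This walk has length less than $d_{F_j}(o,w_j)+\delta$, so it contains an arc of $F_{j'}$. Its first part avoids $F_{j'}$. Therefore $e(j',j)$ lies strictly after $e(i,j)$ on $P_j$.

Now fix $j$, and sort the indices $i\ne j$ by the position of $e(i,j)$ on $P_j$, latest first. By the preceding paragraph, the index $i$ in position $r$ has $|C(i,j)|\le r$. Hence
$$\sum_{i\ne j}\frac1{|C(i,j)|}\ge\sum_{r=1}^{q-1}\frac1r\ge\ln q\qquad\text{for each } j. \tag{2}$$
Summing (1) over $i$ and (2) over $j$ gives $\ln q\le2\ell/\delta$. The last assertion follows by reversing the arcs. □

The next lemma recombines two policies so as to dominate a third, without increasing the budget.

**Lemma 3.2.** *There is $M(\varepsilon)=2^{2^{O(\ell^2/\varepsilon)}}$ with the following property. Every sequence of $M(\varepsilon)$ policies blocking $o$ has terms $F,F',F''$, in three distinct positions, such that some policy $L\subseteq F'\cup F''$ $\varepsilon$-dominates $F$ from $o$.*

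*Proof.* Put $\delta:=\varepsilon/(2\ell)$ and $C:=\ell+2^\ell$. By Ramsey's theorem, for $Q:=C^{C(\lfloor h(\delta)\rfloor+1)}$, every coloring of the pairs of $[Q]$ with $C$ colors has a monochromatic set of more than $h(\delta)$ indices. Let $M(\varepsilon):=(\ell+1)!\,Q^\ell$, which has the stated order.

A blocking policy dominates itself by the triangle inequality, so we may assume that the terms are distinct. At least $\ell!\,Q^\ell$ of them have the same size. By the sunflower lemma [11], we can select $Q$ of these of the form
$$F_i=Y\cup\{a^i_1,\dots,a^i_u\},\qquad i\in[Q],$$
where the *petal arcs* $a^i_r$ are all distinct and lie outside $Y$.

Define $\varphi_i(v):=\min\{1,d_{F_i}(o,v)\}$. Then $\varphi_i(t)=1$, and
$$\varphi_i(v')\le\varphi_i(v)+c_a\qquad\text{for every arc } a=(v,v')\notin F_i. \tag{3}$$
For $j\ne i$, say that $j$ *passes* a petal arc $a$ of $F_i$ if $\varphi_j(a^-)\le\varphi_i(a^-)+\delta$.

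Color each pair $i<j$ as follows.

- If there is an $r$ such that $j$ does not pass $a^i_r$ and $i$ does not pass $a^j_r$, use the least such number $r$.
- Otherwise, use the set $R:=\{r: j\text{ passes }a^i_r\}$. In this case $i$ passes $a^j_r$ for every $r\notin R$.

Take a monochromatic set of more than $h(\delta)$ indices. Suppose its color is a number $r$, and let $w_i$ be the tail of $a^i_r$. For distinct $i,j$ in the set, we have $1\ge\varphi_j(w_i)>\varphi_i(w_i)+\delta$. Thus $d_{F_i}(o,w_i)<1$ and $d_{F_j}(o,w_i)>d_{F_i}(o,w_i)+\delta$, contradicting Lemma 3.1.

The color is therefore a set $R$. Choose three of the indices and rename them $1<2<3$. Define
$$L:=Y\cup\{a^3_r:r\in R\}\cup\{a^1_r:r\notin R\}.$$
Then $L\subseteq F_1\cup F_3$ and $|L|=|F_1|\le\ell$. There are $2u$ petal arcs of $F_1,F_2,F_3$ outside $L$, and each is passed by another of the three indices. Indeed, $3$ passes $a^1_r$ and $a^2_r$ when $r\in R$, and $1$ passes $a^2_r$ and $a^3_r$ when $r\notin R$.

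Let $\varphi:=\min\{\varphi_1,\varphi_2,\varphi_3\}$, and consider an arc $a=(v,v')\notin L$. If $a$ belongs to none of the three policies, then (3) gives $\varphi(v')\le\varphi(v)+c_a$. Otherwise, $a$ is a petal arc of exactly one $F_i$, and
$$\varphi(v')\le\min_{j\in\{1,2,3\}\setminus\{i\}}\varphi_j(v)+c_a\le\varphi(v)+\delta+c_a .$$
Here the first inequality uses (3), and the second holds because another index passes $a$.

Summing along a shortest $w$-$t$ path in $H\setminus L$, if one exists, yields
$$1=\varphi(t)\le\varphi(w)+d_L(w,t)+2\ell\delta\le d_{F_2}(o,w)+d_L(w,t)+\varepsilon .$$
Hence $L$ $\varepsilon$-dominates $F_2$. □

The third lemma is a version of the net theorem of Haussler and Welzl [14] that allows slack. Let $X$ be a finite set, and consider a family of pairs $(Y,Y')$ with $Y\subseteq Y'\subseteq X$. The family *shatters* $S\subseteq X$ if, for every $S_0\subseteq S$, some pair satisfies $S\cap Y=S\cap Y'=S_0$.

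**Lemma 3.3.** *Let $D$ and $g$ be positive integers. Suppose that the family shatters no set of more than $D$ elements, and that a distribution $\nu$ on $X$ satisfies $\nu(Y)\ge1/g$ for every pair. Then $4Dg(\lceil\log_2g\rceil+4)$ independent samples from $\nu$ meet every $Y'$ with probability at least $1/2$.*

*Proof.* Put $\lambda:=\lceil\log_2g\rceil+4$, $q:=\lambda D$ and $r:=4gq$. Let $x_1,\dots,x_r$ be the samples. Call $J\subseteq[r]$ *realized* if some pair has $x_j\in Y$ for all $j\in J$ and $x_j\notin Y'$ for all $j\notin J$.

The realized sets form a set system of VC-dimension at most $D$. By the Sauer–Shelah lemma, there are at most $(er/D)^D$ of them. By symmetry, the set of the last $q$ indices is realized with probability at most
$$(er/D)^D\Big/\binom rq\le(4eg\lambda)^D(4g)^{-q}.$$

Let $\beta$ be the probability that the first $r-q$ samples miss some $Y'$. Given such samples, fix a corresponding pair. The last $q$ samples all lie in its set $Y$ with probability at least $g^{-q}$, and then the last $q$ indices form a realized set. Hence
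$$\beta\le(4eg\lambda4^{-\lambda})^D\le(e/16)^D<1/2,$$
where we used $2^{-\lambda}\le1/(16g)$ and $\lambda2^{-\lambda}\le1/4$. □

We now combine the lemmas. The passage from a local statement to a bounded list, through duality and nets, follows the scheme of Alon and Kleitman [3].

*Proof of Theorem 3.1.* Let $X$ be the set of all policies, and let $\mathcal B$ be the set of those that block $o$. If $\mathcal B$ is empty, take the empty list. For $F\in\mathcal B$, let $Y_F$ be the set of policies that $(\varepsilon/2)$-dominate $F$ from $o$, and let $Y'_F$ be the set of those that $\varepsilon$-dominate it. Put $M:=M(\varepsilon/2)$ and $g:=4^\ell M^3$.

Let $\mu$ be any distribution on $\mathcal B$. Apply Lemma 3.2 to $M$ independent samples, and take a union bound over ordered triples of positions. It follows that, for independent $F,F',F''\sim\mu$, some policy contained in $F'\cup F''$ belongs to $Y_F$ with probability at least $M^{-3}$.

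Fix $F'$ and $F''$ for which the conditional probability is at least this large. Their union has at most $4^\ell$ subsets, so one policy $L$ satisfies $\mu\{F:L\in Y_F\}\ge1/g$. Since $\mu$ was arbitrary, the minimax theorem gives a distribution $\nu$ on $X$ with
$$\nu(Y_F)\ge1/g\qquad\text{for all } F\in\mathcal B .$$

Next, suppose that the pairs $(Y_F,Y'_F)$ shatter $\{L_1,\dots,L_q\}$. For each $j$, there is $F_j\in\mathcal B$ with $L_j\notin Y'_{F_j}$ and $L_i\in Y_{F_j}$ for all $i\ne j$. So there is a node $w_j$ such that
$$d_{F_j}(o,w_j)+d_{L_j}(w_j,t)<1-\varepsilon,\qquad d_{F_j}(o,w_j)+d_{L_i}(w_j,t)\ge1-\varepsilon/2\quad(i\ne j).$$
Lemma 3.1, applied to distances to $t$, gives $q\le h(\varepsilon/2)$.

By Lemma 3.3, $O(h(\varepsilon/2)\,g\log g)$ samples from $\nu$ form a valid list with probability at least $1/2$. This number has the stated order. The sets $Y_F$ and $Y'_F$ can be enumerated in time $n^{O(\ell)}$, and $\nu$ is obtained from a linear program of that size. We then sample, check the list, and repeat if necessary. □

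## 4 Algorithms for arbitrary graphs

The number $\mathrm{OPT}_k$ is one of the $n^{O(\ell)}$ numbers $Z_i(F)$. We try each positive one as a target and keep the best output. The case $\mathrm{OPT}_k=0$ is trivial. After scaling the target to $1$, it therefore suffices to give procedures that always respect the stated size and time bounds, and that achieve the required value whenever $\mathrm{OPT}_k\ge1$. In the randomized algorithms, the guarantees on the output always hold; only the time bounds are in expectation.

In Sections 4.1–4.3 the instance is source-uncertain, and we represent all evaders in one graph $H$. Replace each arc $a=(s,v)$ by a zero-length arc $(x_a,v)$, where $x_a$ is a new node, and identify this arc with $a$. Delete $s$. For each evader $i$, add a node $s_i$ with non-removable arcs $(s_i,x_a)$ of length $c^{(i)}_a$. Then
$$Z_i(F)=d_F(s_i,t)\qquad\text{for every policy } F.$$

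The *profile* of a node $o$ under a policy $F$ is the vector
$$\pi_F(o):=\big(\min\{1,d_F(o,a^-)\}\big)_{a\in F}\in[0,1]^F .$$
Profiles allow a policy chosen for one evader to be used for another.

**Lemma 4.1.** *Suppose that $L$ $\varepsilon$-dominates $F$ from $o$, that $F$ blocks $s_i$, and that $\pi_F(o)\le\pi_F(s_i)+\varepsilon$ in every coordinate. Then $Z_i(L)\ge1-2\varepsilon$.*

*Proof.* Suppose that $P$ is an $s_i$-$t$ path in $H\setminus L$ of length less than $1-2\varepsilon$. Since $F$ blocks $s_i$, the path contains an arc of $F$. Let $a$ be the first one, and let $x$ be the length of $P$ up to $a^-$.

We have $d_F(s_i,a^-)\le x$. As $x+\varepsilon<1$, the condition on profiles gives $d_F(o,a^-)\le x+\varepsilon$. By domination, the rest of $P$ has length at least
$$d_L(a^-,t)\ge1-\varepsilon-d_F(o,a^-)\ge1-2\varepsilon-x,$$
a contradiction. □

### 4.1 A greedy algorithm with O(k) policies

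Let $T:=k(\lfloor1/\varepsilon\rfloor+1)^\ell$.

> **Algorithm 1** Greedy algorithm with important policies
>
> 1: $\mathcal S\leftarrow\{\emptyset\}$
>
> 2: **for** $j=1,\dots,T$ **do**
>
> 3: $\quad i_j\leftarrow\operatorname{argmin}_{i\in[m]}\max_{L\in\mathcal S}Z_i(L)$
>
> 4: $\quad\mathcal S\leftarrow\mathcal S\cup\mathcal L(s_{i_j})$, with the list from Theorem 3.1
>
> 5: **end for**
>
> 6: **return** $\mathcal S$

**Relation to the k-center problem.** The analysis in [12] observes that two of any $k+1$ selected points share an optimal center, and then applies the triangle inequality. Here each optimal cluster is first split into boundedly many groups with similar profiles. Lemma 4.1 then takes the place of the triangle inequality.

**Theorem 4.1.** *For a source-uncertain instance on any directed graph, at most $f(\ell,\varepsilon)\,k$ policies of value at least $(1-\varepsilon)\mathrm{OPT}_k$ can be computed in expected time $f(\ell,\varepsilon)\,n^{O(\ell)}$.*

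*Proof.* Assume $\mathrm{OPT}_k\ge1$, and fix an optimal collection. Assign to each evader $i$ a policy $F$ of this collection that blocks $s_i$. The *type* of $i$ consists of $F$ and the coordinatewise rounded vector $\lfloor\pi_F(s_i)/\varepsilon\rfloor$. There are at most $T$ types.

Suppose that Algorithm 1 returns a collection of value less than $1-2\varepsilon$, and let $i_{T+1}$ be a worst-served evader at the end. Each of $i_1,\dots,i_{T+1}$ has value less than $1-2\varepsilon$ when it is selected. Two of them, $i_u$ and $i_v$ with $u<v$, have the same type, with policy $F$.

Iteration $u$ added a policy $L$ that $\varepsilon$-dominates $F$ from $s_{i_u}$. Lemma 4.1 gives $Z_{i_v}(L)\ge1-2\varepsilon$, a contradiction. The bounds on size and time follow from Theorem 3.1. Finally, replace $\varepsilon$ by $\varepsilon/2$. □

### 4.2 An approximation scheme with k policies

To use only $k$ policies, we guess the optimal cluster of each badly served evader and record the evader as a witness for that cluster. This form of branching is familiar from clustering [5, 1].

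**Theorem 4.2.** *For a source-uncertain instance on any directed graph, at most $k$ policies of value at least $(1-\varepsilon)\mathrm{OPT}_k$ can be computed in expected time $(kf(\ell,\varepsilon))^{O(k\ell/\varepsilon)}n^{O(\ell)}$.*

*Proof.* For $W\subseteq[m]$, let $s_W$ be a node, added to $H$ when needed, with non-removable zero-length arcs to all $s_i$ with $i\in W$. Then $\pi_F(s_W)$ is the coordinatewise minimum of the profiles $\pi_F(s_i)$, $i\in W$. It is the all-ones vector when $W$ is empty.

We explore a search tree whose states have the form $(W_j,L_j)_{j\in[k]}$. At the root, all these sets are empty. If $\operatorname{val}(\{L_1,\dots,L_k\})\ge1-2\varepsilon$, we stop and return these policies. Otherwise, we select a worst-served evader $i$. For each $j\in[k]$ and each $L\in\mathcal L(s_{W_j\cup\{i\}})$, we create a child by replacing $(W_j,L_j)$ with $(W_j\cup\{i\},L)$. We cut off the search at depth $\lceil k\ell/\varepsilon\rceil$, which gives the stated running time.

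Assume $\mathrm{OPT}_k\ge1$, and let $F_1,\dots,F_k$ be optimal. Call a state *good* if, for every $j$, the policy $F_j$ blocks $s_{W_j}$ and $L_j$ $\varepsilon$-dominates $F_j$ from $s_{W_j}$. The root is good because $s_\emptyset$ is isolated. Define
$$\Phi:=\sum_{j\in[k]}\sum_{a\in F_j}\pi_{F_j}(s_{W_j})_a\in[0,k\ell].$$

Consider a good state at which we select evader $i$, and choose $j$ such that $F_j$ blocks $s_i$. Then $F_j$ blocks $s_{W_j\cup\{i\}}$, so one of the children for this $j$ is good. Moreover, $Z_i(L_j)<1-2\varepsilon$. By Lemma 4.1, some $a\in F_j$ satisfies
$$\pi_{F_j}(s_i)_a<\pi_{F_j}(s_{W_j})_a-\varepsilon .$$
Hence $\Phi$ drops by more than $\varepsilon$ on passing to the good child. A chain of good states therefore meets the stopping condition in fewer than $k\ell/\varepsilon$ steps. Finally, replace $\varepsilon$ by $\varepsilon/2$. □

### 4.3 An exact algorithm under unit interdiction budget

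Let $\ell=1$, and fix a target $\alpha$. Discard the evaders with $Z_i(\emptyset)\ge\alpha$. For each remaining evader, put
$$B_i:=\{a\in A:Z_i(\{a\})\ge\alpha\}.$$
The target is attained exactly when the chosen arcs meet every $B_i$. In particular, it is unattainable if some $B_i$ is empty.

**Theorem 4.3.** *For source-uncertain instances on arbitrary directed graphs, $\mathrm{AVA}_{k,1}$ is solvable in deterministic polynomial time. If all $B_i$ are nonempty, the least number of arcs meeting them equals the largest number of evaders whose sets $B_i$ are pairwise disjoint.*

*Proof.* Every shortest $s_i$-$t$ path in $H$ contains $B_i$. Fix such a path $P_i$, and let $b_i$ be the last arc of $B_i$ on it. We claim that
$$Z_i(\emptyset)\le Z_j(\emptyset)\ \text{ and }\ B_i\cap B_j\ne\emptyset\quad\Longrightarrow\quad b_i\in B_j. \tag{4}$$

Take $a\in B_i\cap B_j$. We may assume $a\ne b_i$, so $a$ precedes $b_i$ on $P_i$. Let $v$ be the head of $a$. Both $P_i$ and $P_j$ pass through $v$, so $d_\emptyset(s_i,v)\le d_\emptyset(s_j,v)$. The part of $P_i$ up to $v$ avoids $b_i$. Therefore
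$$d_\emptyset(s_j,v)+d_{\{b_i\}}(v,t)\ge d_\emptyset(s_i,v)+d_{\{b_i\}}(v,t)\ge Z_i(\{b_i\})\ge\alpha .$$
Thus an $s_j$-$t$ path that avoids $b_i$ and uses $a$ has length at least $\alpha$. One that avoids $a$ also has length at least $\alpha$, because $a\in B_j$. This proves (4).

Scan the evaders in nondecreasing order of $Z_i(\emptyset)$. Whenever $B_i$ contains no chosen arc, choose $b_i$. The chosen arcs meet every $B_i$. By (4), the evaders that caused a choice have pairwise disjoint sets, so no smaller set of arcs suffices. Trying all candidate targets solves $\mathrm{AVA}_{k,1}$. □

The last step is the usual greedy argument for totally balanced covering problems [15].

### 4.4 Uncertainty at a bounded number of nodes

By Theorem 2.2(ii), a constant factor in the number of policies is out of reach once both terminals are uncertain. The factor can nevertheless be made independent of $m$ and of the graph.

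We use the following covering theorem. A set $V\subseteq[0,1]^r$ *$\gamma$-shatters* $J\subseteq[r]$ if there are levels $\theta_j$, $j\in J$, such that for every $J_0\subseteq J$ some $v\in V$ has $v_j\ge\theta_j+\gamma$ on $J_0$ and $v_j\le\theta_j-\gamma$ on $J\setminus J_0$.

**Lemma 4.2** (Alon, Ben-David, Cesa-Bianchi and Haussler [2])**.** *Let $\delta\in(0,1)$ and $\Delta\ge1$. If $V\subseteq[0,1]^r$ does not $(\delta/4)$-shatter any set of more than $\Delta$ coordinates, then $V$ can be covered by $\exp(O(\Delta\log^2(2r/\delta)))$ balls of radius $\delta$ in the maximum norm.*

**Theorem 4.4.** *Suppose that a given set $U$ of $\tau$ nodes contains $s$, $t$ and an endpoint of every uncertain arc. Then $2^{O(\tau\ell/\varepsilon)}k\log(2k)$ policies of value at least $(1-\varepsilon)\mathrm{OPT}_k$ can be computed in expected time $2^{O(\tau\ell/\varepsilon)}n^{O(\ell)}$.*

*Proof.* We round a fractional cover by means of a net, as in [7]. Define
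$$Y_i:=\{F:Z_i(F)\ge1\},\qquad Y'_i:=\{F:Z_i(F)\ge1-\varepsilon\}.$$
If $\mathrm{OPT}_k\ge1$, some distribution $\nu$ on policies has $\nu(Y_i)\ge1/k$ for all $i$. We find one by linear programming, and skip the target if none exists. By Lemma 3.3, it remains to show that any policies $F_1,\dots,F_r$ shattered by the pairs $(Y_i,Y_i')$ satisfy $r\le2^{O(\tau\ell/\varepsilon)}$.

We again represent all evaders in one graph. Subdivide each arc into three parts, of which only the middle one is removable. Replace each $u\in U$ by nodes $u_i^{\rm out}$ and $u_i^{\rm in}$, $i\in[m]$, which inherit copies of its outgoing and incoming arcs, respectively. If an original arc $a$ meets $U$, choose one of its ends in $U$ and put $c_a^{(i)}$ on the $i$-th copy at that end. Otherwise, put its common cost on its first part. All remaining lengths are zero.

Then $Z_i(F)$ is the $s$-$t$ distance in the complete directed graph on $U$ with lengths $d_F(u_i^{\rm out},v_i^{\rm in})$. Put $\delta:=\varepsilon/(4\tau)$, $\gamma:=\delta/4$, and $\bar d_j(y,z):=\min\{1,d_{F_j}(y,z)\}$.

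*Step 1: one fixed endpoint.* Fix a node $x$, and consider the vectors $(\bar d_j(x,w))_{j\in[r]}$ as $w$ varies. Suppose they $\gamma$-shatter $J$. At least $\gamma|J|/2$ of the levels lie in one interval of length $\gamma$. For each corresponding index $j$, choose $w_j$ whose vector is low at $j$ and high at the other indices of $J$.

These nodes and policies satisfy the hypothesis of Lemma 3.1 with gap $\gamma$. Hence $|J|\le\Delta:=2h(\gamma)/\gamma$. By Lemma 4.2, the vectors are covered by
$$K=\exp\big(O(\Delta\log^2(2r/\delta))\big)$$
balls of radius $\delta$. The same holds for the vectors $(\bar d_j(w,x))_{j\in[r]}$.

*Step 2: two free endpoints.* Given nodes $y$ and $z$, let $j^*$ maximize $\bar d_j(y,z)$, and let $\theta$ be the maximum. Every $y$-$z$ path shorter than $\theta$ contains an arc of $F_{j^*}$. Consequently, for every $j$,
$$\bar d_j(y,z)=\min\Big\{\theta,\ \min_{a\in F_{j^*}}\big(\bar d_j(y,a^-)+\bar d_j(a^-,z)\big)\Big\}.$$
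To determine this vector within $2\delta$, it suffices to specify $j^*$, an approximation of $\theta$, and at most $2\ell$ balls from Step 1. There are at most $r\lceil1/\delta\rceil K^{2\ell}$ choices.

*Step 3: evaders.* A simple path on $U$ has fewer than $\tau$ arcs. Making one choice from Step 2 for each ordered pair in $U$ therefore determines the vector $(\min\{1,Z_i(F_j)\})_{j\in[r]}$ within $2\tau\delta=\varepsilon/2$.

Shattering provides $2^r$ evaders, any two of whose vectors differ by more than $\varepsilon$ in some coordinate. Hence
$$2^r\le\big(r\lceil1/\delta\rceil K^{2\ell}\big)^{\tau^2},$$
which gives $r=O(\tau^2\ell\Delta\log^2(2r/\delta))$. Since $\Delta=2^{O(\tau\ell/\varepsilon)}$, we obtain $r\le2^{O(\tau\ell/\varepsilon)}$. □

## 5 Conclusion

For a fixed interdiction budget, restricting where the uncertainty lies yields guarantees for $\mathrm{AVA}_{k,\ell}$ on every directed graph. To come within $1-\varepsilon$ of the best $k$ policies in expected polynomial time, $O(k)$ policies suffice when only the arcs leaving the source are uncertain. When boundedly many nodes meet the uncertain arcs, $O(k\log(2k))$ suffice, and $O(k)$ do not unless NP ⊆ BPP. With unrestricted scenarios, the factor is logarithmic in the number of evaders. Source uncertainty also admits an approximation scheme parameterized by $k$, and an exact algorithm when $\ell=1$.

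Several questions remain. The doubly exponential bound in Theorem 3.1 comes from Ramsey's theorem, and we do not know whether it can be made singly exponential. Our running times contain the factor $n^{O(\ell)}$, because we enumerate single policies. Finally, Theorem 2.2(ii) excludes a constant factor in Theorem 4.4, but does not show that $\log k$ is the right order.
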